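\documentclass{amsart}
\usepackage{amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xr}{X_{\mathrm{rect}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\title{Bi-stochastic kernels characterize the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a converse to the convergence theorems of manifold learning. Let $\mu$
be any compactly supported probability measure on $\R^n$. Normalize the Gaussian
kernel of variance $\varepsilon$ to be bi-stochastic with respect to $\mu$, and
let $\bar x_\varepsilon$ be the mean position after one step of the resulting
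Markov chain started at $x$. We show that the sum of
$|\bar x_\varepsilon-x|^2/\varepsilon$ over dyadic scales is finite, up to a null
set, exactly on the part of $\mu$ that is given by densities on countably many
$C^1$ submanifolds. No dimension is prescribed, and no density or doubling
condition is assumed. In particular, if the infinitesimal generator exists on
linear functions, then the data lie on manifolds. The same characterization holds
for the row-stochastic kernel.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}

Convergence theorems for kernel methods begin by assuming that the data lie on a
manifold, and conclude that a normalized kernel approximates a diffusion on that
manifold \cite{CL}. Marshall and Coifman \cite{MC} carried out this program for
kernels that are normalized to be bi-stochastic. They identified the limit of
$(I-B_\varepsilon)/\varepsilon$, where $B_\varepsilon$ is the bi-stochastic
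operator at bandwidth $\varepsilon$, as a weighted Laplace-Beltrami operator.
Rates of convergence were obtained in \cite{WR,ChengLanda}, and smooth densities
on Euclidean space were treated in \cite{AHMP}. For other normalizations, unions
of manifolds of different dimensions are studied in \cite{BS}.

The operator $B_\varepsilon$ makes sense for any measure, and it is suggested in
\cite{MC} that it be used even when no manifold is given. This raises two
questions. Can the generator exist when there is no manifold? Can one tell from
the kernel which data points lie on a manifold? We show that the answer to the
first question is no and the answer to the second is yes. Both answers are read
from the action of $B_\varepsilon$ on the coordinate functions.

The paper is organized as follows. In Section \ref{main} we state Theorems
\ref{thm1} and \ref{thm2} and compare them with earlier work. In Section
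\ref{discrete} we describe the corresponding computation for a finite sample.
Sections \ref{proof1}, \ref{proof2} and \ref{proof3} contain the proofs.

\section{Main Results}\label{main}
\subsection{Arbitrary measure}

Let $\mu$ be a Borel probability measure on $\R^n$ with compact support $X$, and
let $K_\varepsilon(z)=e^{-|z|^2/2\varepsilon}$. By \cite{KS,BLN} there is a
unique positive continuous function $d_\varepsilon$ on $X$ such that
$$
d_\varepsilon(x)=\int\frac{K_\varepsilon(x-y)}{d_\varepsilon(y)}\dd\mu(y),
$$
and this formula extends $d_\varepsilon$ smoothly to $\R^n$. Define
$$
b_\varepsilon(x,y)=\frac{K_\varepsilon(x-y)}{d_\varepsilon(x)d_\varepsilon(y)},
\qquad
B_\varepsilon f(x)=\int b_\varepsilon(x,y)f(y)\dd\mu(y),
\qquad
\bar x_\varepsilon=\int y\,b_\varepsilon(x,y)\dd\mu(y).
$$
The kernel $b_\varepsilon$ is bi-stochastic with respect to $\mu$. The point
$\bar x_\varepsilon$ appears in \cite{MC} as the centering term in the Nystr\"om
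formula for the gradient of an eigenfunction. We study the series
$$
S(x)=\sum_{j=0}^\infty\frac{|\bar x_{\varepsilon_j}-x|^2}{\varepsilon_j},
\qquad \varepsilon_j=4^{-j}.
$$

We use the measure theoretic form of the manifold hypothesis. A measure is
\emph{rectifiable} if it is a countable sum $\sum_i\rho_i\Hm^{k_i}|_{M_i}$, where
$M_i$ is a $C^1$ submanifold of some dimension $k_i\in\{0,\ldots,n\}$, $\Hm^k$ is
$k$-dimensional volume, and $\rho_i\ge0$ is a Borel function. Up to null sets,
there is a largest Borel set $\Xr$ on which $\mu$ is rectifiable.

We also need a weaker notion. Let $\B(x,r)$ denote the closed ball, and write
$$
\nu_{x,r}(A)=\frac{\nu(x+rA)}{\nu(\B(x,r))}
$$
for the magnification of a measure $\nu$ at $x$. A measure is \emph{$k$-flat} if
it is a positive multiple of $\Hm^k|_V$ for a $k$-dimensional linear subspace $V$.
A point $x\in X$ is \emph{$k$-flat} if every sequence $r\to0$ has a subsequence
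along which $\mu_{x,r}$ converges weakly to a $k$-flat measure. It is \emph{flat}
if it is $k$-flat for some $k$.

\begin{theorem}\label{thm1}
Let $\mu$ be any compactly supported Borel probability measure on $\R^n$. Then for
$\mu$-almost every $x$,
$$
x\in\Xr \quad\text{if and only if}\quad S(x)<\infty .
$$
Moreover, for $\mu$-almost every $x$, the point $x$ is flat if and only if the
terms of the series $S(x)$ tend to zero.
\end{theorem}

\noindent The two conditions differ, since there are singular measures on the line
for which almost every point is $1$-flat \cite{Preiss}. Multiplying $\mu$ by a
positive integrable weight does not change $\Xr$. Hence the set on which the
series converges is the same for every such choice of the measure used in the
normalization. We do not treat weights that depend on $\varepsilon$, or kernels
other than the Gaussian.

Our first corollary is the converse to the convergence theorem of \cite{MC}. Let
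$\mathrm{id}$ be the vector of coordinate functions, and set
$$
\Gamma(\varepsilon)=\left\|\frac{I-B_\varepsilon}{\varepsilon}\,\mathrm{id}
\right\|_{L^2(\mu)} .
$$

\begin{corollary}\label{cor1}
Every $\mu$ satisfies $\Gamma(\varepsilon)\le C_n\varepsilon^{-1/2}$. If
$\sum_j\varepsilon_j\Gamma(\varepsilon_j)^2<\infty$, then $\mu$ is rectifiable. In
particular, if $\varepsilon^{-1}(I-B_\varepsilon)f$ converges in $L^2(\mu)$ as
$\varepsilon\to0$ for every linear function $f$, then $\mu$ is rectifiable.
\end{corollary}

\noindent Thus a gain of $|\log\varepsilon|^{-s}$ with $s>1/2$, over a bound that
holds for all measures, already forces the data onto manifolds.

\subsection{Tangent planes and gradients}

For almost every $x\in\Xr$ there are an integer $k$, a $k$-plane $T_x$ and a
number $\rho(x)\in(0,\infty)$ such that
$r^{-k}\mu(x+r\,\cdot)\to\rho(x)\Hm^k|_{T_x}$ weakly. The kernel recovers all
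three. Let $\Pi_x$ be the orthogonal projection onto $T_x$.

\begin{corollary}\label{cor2}
For $\mu$-almost every $x$ with $S(x)<\infty$, and every $f\in C^1(\R^n)$,
$$
\nabla B_\varepsilon f(x)=\int\frac{y-\bar x_\varepsilon}{\varepsilon}\,
b_\varepsilon(x,y)f(y)\dd\mu(y)\to\Pi_x\nabla f(x)
\quad\text{and}\quad
\frac{d_\varepsilon(x)^2}{(2\pi\varepsilon)^{k/2}}\to\rho(x)
\quad\text{as}\quad\varepsilon\to0 .
$$
\end{corollary}

\noindent In \cite{MC} the Nystr\"om formula is proposed as a definition of the
gradient on a set with no differential structure. Corollary \ref{cor2} shows that
where $S$ is finite such a structure exists, and the formula computes its
gradient. On smooth manifolds, the relation between the scaling and the density is
studied in \cite{LandaCheng}.

\subsection{Connection to diffusion maps}

The simplest normalization used in diffusion maps \cite{CL} divides the kernel by
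its row sums $q_\varepsilon=K_\varepsilon*\mu$. The mean of one step from $x$ is
then $x+\varepsilon\nabla\log q_\varepsilon(x)$. The resulting criterion is a
statement about the heat extension of $\mu$.

\begin{theorem}\label{thm2}
Both conclusions of Theorem \ref{thm1} remain true when $S(x)$ is replaced by
$$
\sum_{j=0}^\infty\varepsilon_j\,|\nabla\log q_{\varepsilon_j}(x)|^2 .
$$
\end{theorem}

\subsection{Connection to geometric measure theory}

The closest earlier results concern the center of mass of $\mu$ in small balls.
For a set of finite $\Hm^k$ measure, Mayboroda and Volberg \cite{MV} proved that
finiteness of the corresponding square function implies $k$-rectifiability, and
Villa \cite{Villa} proved the converse. There the dimension is fixed, and the
upper $k$-density is known in advance to be positive and finite. The same is
assumed in the characterization by Jones' square function \cite{Tolsa,AT}. Azzam,
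Tolsa and Toro \cite{ATT} replaced the density assumption by pointwise doubling,
and D\c{a}browski \cite{Dab} removed it. Their criteria use a transport distance
from $\mu$ to the best flat measure of a prescribed dimension. Theorems \ref{thm1}
and \ref{thm2} use one vector at each point and scale, and they do not mention a
dimension or a plane. Integer dimension, doubling and the existence of a density
are all conclusions.

The counting measure on $\mathbb{Z}^n$ shows the difficulty. By symmetry its
displacement vanishes at every scale, yet it looks $n$-dimensional from far away
and $0$-dimensional from nearby. The apparent dimension can therefore change
without contributing to $S$. We first show that it can only drop, so that it
stabilizes. We next show that the deviation from flatness is square summable.
Finally, we show that the logarithm of the density, suitably corrected and
evaluated along a Brownian path, is a convergent semimartingale. This produces a
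density without constructing any surface.

Several ideas are borrowed. The first exit argument for tangent measures follows
Preiss \cite{Preiss}, and tangent measures with vanishing center of mass were
studied by Mattila and Preiss \cite{MP}. Lemma \ref{excess} is a nonlocal version
of harmonic approximation \cite{Allard}, Lemma \ref{marc} is a Marcinkiewicz
integral estimate, and Lemma \ref{stable} uses Combes-Thomas weights. The process
in Proposition \ref{density} is Eldan's stochastic localization \cite{Eldan} with
killing added, and the computation along it is of the Bochner type familiar from
entropy formulas for the heat equation \cite{Ni}.

\section{The discrete setting}\label{discrete}

Suppose that $x_1,\ldots,x_N$ are independent samples from $\mu$, stored as the
rows of a matrix $\mathbf{X}$. Every finite set is rectifiable, so the series must
be stopped at some scale $\varepsilon_J$.

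\subsection*{Step 1: Normalization}
For $0\le j\le J$, let $\mathbf{K}_j(i,i')=K_{\varepsilon_j}(x_i-x_{i'})$. Use
Sinkhorn iteration to find the positive diagonal matrix $\mathbf{D}_j$ for which
$\mathbf{B}_j=\mathbf{D}_j^{-1}\mathbf{K}_j\mathbf{D}_j^{-1}$ has unit row sums.

\subsection*{Step 2: Summation}
Let $S_{N,J}(i)$ be the sum over $0\le j\le J$ of $\varepsilon_j^{-1}$ times the
squared length of the $i$-th row of $\mathbf{B}_j\mathbf{X}-\mathbf{X}$.

\begin{proposition}\label{sample}
Almost surely,
$$
\lim_{T\to\infty}\lim_{J\to\infty}\lim_{N\to\infty}
\frac1N\sum_{i=1}^N e^{-S_{N,J}(i)/T}=\mu(\Xr).
$$
\end{proposition}

\noindent The right side is the proportion of the data that lies on manifolds. The
convergence cannot be uniform in $\mu$, because every measure is a weak limit both
of rectifiable measures and of measures with no rectifiable part.

\section{Proof of Theorem \ref{thm1}}\label{proof1}
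\subsection{Notation}

Write $K=K_1$, $\B_R=\B(0,R)$ and $\br z=1+|z|$. A dyadic number is an integer
power of $2$, and sums over $r$ run over dyadic $r\le1$. Weak convergence is
tested on compactly supported continuous functions. We freely use the
differentiation theorem and the centered maximal inequality for Radon measures
\cite[Chapter 2]{Mattila}.

A measure $\nu$ is \emph{$\Lambda$-tempered} if $\nu(\B_1)\ge1/\Lambda$ and
$\nu(\B_R)\le\Lambda R^{n+1}$ for all $R\ge1$. Constants $c,C$ may depend on $n$,
on $\Lambda$, and on any set $E$ or point $x$ that has been fixed, but not on the
scale. A \emph{scaling} of $\nu$ is a Radon measure $m$ such that $d=K*m$ is finite
and $\nu=d\cdot m$. Its \emph{drift} is
$$
g(z)=\nabla\log d(z)=\frac1{d(z)}\int(y-z)K(y-z)\dd m(y).
$$
Multiplying $\nu$ by $c$ multiplies $m$ and $d$ by $\sqrt c$ and leaves $g$
unchanged. Put $g_r(x)=(\bar x_{r^2}-x)/r$, so that $S=\sum_r|g_r|^2$. The measure
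$\mu_{x,r}$ has a scaling with drift $z\mapsto g_r(x+rz)$, and we always use this
one.

Fix $k$ and a metric for weak convergence. If $\nu(\B_1)>0$, let $F_k(\nu)$ be the
distance from $\nu$ to the set of $k$-flat measures, after all measures are
normalized so that $(2-|z|)_+$ has integral $1$. Then $F_k$ is weakly continuous,
and $x$ is $k$-flat if and only if $F_k(\mu_{x,r})\to0$ along dyadic $r$.

Let $\Sigma(\nu)=\avg_{\B_1}zz^\top$, where averages are taken with respect to
$\nu$. Let $L=L(\nu)$ be spanned by eigenvectors for the $k$ largest eigenvalues of
$\Sigma(\nu)$. We write $z=u+h$ with $u\in L$ and $h\perp L$, and $\nabla_L$ for
the gradient along $L$. With $P=3n+7$, define
\begin{align*}
\beta(\nu)^2&=\avg_{\B_1}|h|^2, &
\beta^*(\nu)^2&=\sup_{R=1,2,4,\ldots}R^{-3}\avg_{\B_R}|h|^2,\\
\sigma(\nu)&=\sup_{v\in L}\br v^{-P}|\nabla_L(K*\nu)(v)|, &
\gamma(\nu)^2&=|g(0)|^2+\int|g|^2\br z^{-n-8}\dd\nu .
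\end{align*}
Thus $\beta\le\beta^*\le1$ measure the distance of $\nu$ from $L$, while $\sigma$
measures its nonuniformity along $L$. For tempered $\nu$,
\begin{equation}\label{height}
\int_{\B_R}|h|^2\dd\nu\le CR^{n+4}\beta^*(\nu)^2\qquad(R\ge1).
\end{equation}
When $x$ is fixed, we write $\beta(r)$ for $\beta(\mu_{x,r})$, and similarly for
the other quantities. A $k$-flat point is \emph{regular} if
$\sum_r(\beta^*(r)^2+\sigma(r)^2)<\infty$.

There is $\eta_0=\eta_0(n)>0$ such that $F_k(\nu)\le\eta_0$ implies
\begin{equation}\label{doubling}
\nu(\B_1)\le2^{n+1}\nu(\B_{1/2}),\quad\text{and the $k$ largest eigenvalues of
$\Sigma(\nu)$ exceed }1/(n+3).
\end{equation}
Suppose that $\nu_j=\nu_{0,2^j}$ satisfies $F_k(\nu_j)\le\eta_0$ for $0\le j\le J$,
where $J\le\infty$, and let $\Pi_j$ be the projection onto $L(\nu_j)$. If $j<J$ and
$e\perp L(\nu_{j+1})$ is a unit vector, then
$c|\Pi_je|^2\le e^\top\Sigma(\nu_j)e\le Ce^\top\Sigma(\nu_{j+1})e
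\le C\beta(\nu_{j+1})^2$. This gives the first of the inequalities
\begin{equation}\label{planes}
\|\Pi_{j+1}-\Pi_j\|\le C\beta(\nu_{j+1}),\qquad
\beta^*(\nu)\le C_0\sum_{j=0}^J2^{-j/2}\beta(\nu_j)+2^{-J/2},
\end{equation}
where $C_0=C_0(n)$. The second follows by summing the first for $R\le2^J$, and by
using $|h|\le R$ for $R>2^J$.

A compact set $E\subset X$ is \emph{uniform} if $F_k(\mu_{x,r})\to0$ uniformly for
$x\in E$. By Egorov's theorem, countably many uniform sets cover almost all
$k$-flat points. By \eqref{doubling}, and since $\inf_X\mu(\B(\cdot,r_0))>0$ for
each $r_0>0$, the measures $\mu_{x,r}$ with $x\in E$ and $r>0$ are
$\Lambda$-tempered for one $\Lambda$. In particular this applies when $E$ is a
single flat point. Given $x\in E$ and $r$, we write
$$
\delta(y)=\dist(y,E),\qquad \tilde E=\frac{E-x}{r},\qquad
\omega(r)^2=\int\dist(z,\tilde E)^2\br z^{-n-4}\dd\mu_{x,r}(z).
$$
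Temperedness at the points of $E$ gives
\begin{equation}\label{lower}
\mu_{x,r}(\B(z,1))\ge c\br z^{-n-1}\qquad(z\in\tilde E).
\end{equation}

\subsection{Useful Lemmas}

\begin{lemma}\label{scaling}
Let $m$ be a scaling of $\nu$. For every ball $Q$ of radius $1$ and every Borel
function $\phi$,
\begin{equation}\label{basic}
\int_Q|\phi|\dd m\le 3\|\phi\|_{L^2(Q,\nu)} .
\end{equation}
If $\nu$ is $\Lambda$-tempered, then for $0\le l\le2$,
$$
m(\B(z,1))+|\nabla^ld(z)|\le C\br z^{n+1},\qquad d(z)\ge ce^{-|z|^2},\qquad
|g(z)|+|\nabla g(z)|\le C\br z^2 .
$$
Every sequence of $\Lambda$-tempered measures with scalings has a subsequence
converging weakly to a $\Lambda$-tempered measure with a scaling. Along it, $d$ and
$g$ converge locally uniformly with all derivatives.
\end{lemma}

\begin{proof}
On $Q$ we have $d\ge e^{-2}m(Q)$, so $\int_Qd^{-1}\dd m\le e^2$, and \eqref{basic}
follows from the Cauchy-Schwarz inequality. Taking $\phi=1$ bounds $m(\B(z,1))$,
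and hence $\nabla^ld$. Next, $m(\B_1)\ge\nu(\B_1)/\sup_{\B_1}d\ge c$, which gives
the lower bound for $d$. The probability measure $K(y-z)\dd m(y)/d(z)$ has mean
$z+g(z)$ and covariance $I+\nabla g(z)$. Its second moment about $z$ is at most
$R^2+Ce^{|z|^2-R^2/4}\br z^{n+1}$ for any $R$, and we take $R=4\br z$. Finally, the
polynomial bounds give weakly convergent subsequences and control the Gaussian
tails, so that $K*m$ converges and the equation $\nu=d\cdot m$ passes to the limit.
\end{proof}

\begin{lemma}\label{excess}
For every $\Lambda$ there are $\eta(\Lambda)\in(0,\eta_0]$ and $C$ with the
following property. If $\nu$ is $\Lambda$-tempered and $F_k(\nu)\le\eta(\Lambda)$,
then for any scaling of $\nu$,
$$
\beta(\nu)\le\frac{\beta^*(\nu)}{8C_0}+C\gamma(\nu).
$$
\end{lemma}

\begin{proof}
Otherwise there are $\nu_i$ with $F_k(\nu_i)\to0$ and
$\beta_i>\beta_i^*/(8C_0)+i\gamma_i$. Pass to a limit $(\nu,m)$ by Lemma
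\ref{scaling}. Then $\nu$ is flat on a $k$-plane $V$, and $L(\nu_i)\to V$. Since
$\gamma_i\to0$, the drift of $m$ vanishes on $V$. Hence $d$ is constant on $V$, and
$m$ is also flat.

Choose a unit eigenvector $e_i\perp L(\nu_i)$ of $\Sigma(\nu_i)$ with eigenvalue at
least $\beta_i^2/n$, and put $\phi_i(z)=e_i\cdot z/\beta_i$. Then $\phi_i$ is
orthogonal in $L^2(\B_1,\nu_i)$ to the coordinates along $L(\nu_i)$, and
\begin{equation}\label{growth}
\avg_{\B_1}\phi_i^2\ge1/n,\qquad \avg_{\B_R}\phi_i^2\le CR^3\quad(R=1,2,4,\ldots).
\end{equation}
Consider
$$
H_i=\frac{K*(\phi_im_i)}{d_i}=\phi_i+\frac{e_i\cdot g_i}{\beta_i}.
$$
By \eqref{basic} and \eqref{growth}, the measures $|\phi_i|m_i$ have uniform
polynomial growth. So $H_i$ is locally bounded in $C^1$, and a subsequence
converges locally uniformly to some $H$. Since $\gamma_i/\beta_i\to0$, we have
$H(0)=0$ and $\|H_i-\phi_i\|_{L^2(\B_R,\nu_i)}\to0$ for each $R$. It follows that
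$\phi_im_i\to Hm$ weakly, that $H=K*(Hm)/d$, and that $H$ satisfies \eqref{growth}
with respect to $\nu$.

Thus $H|_V$ is a tempered distribution equal to its own convolution with the
standard Gaussian on $V$. Its Fourier transform is supported at the origin, so it
is a polynomial, of degree at most one by \eqref{growth}. It vanishes at $0$ and is
orthogonal to the linear functions on $V\cap\B_1$. Hence $H|_V=0$, which
contradicts the first inequality in \eqref{growth}.
\end{proof}

\begin{lemma}\label{marc}
Let $E$ be uniform. Then $\sum_r\omega(r)^2<\infty$ for almost every $x\in E$. If
$S$ is bounded on $E$, then also $\sum_r\gamma(r)^2<\infty$ for almost every
$x\in E$.
\end{lemma}

\begin{proof}
Split $\R^n$ into cubes $Q$ of diameter $r$. Since $\mu(\B(x,r))\ge\mu(Q)$ for
$x\in Q$, summing over the cubes that meet $E$ gives
\begin{equation}\label{schur}
\int_E\Big\langle\frac{y-x}r\Big\rangle^{-n-4}\frac{\mathrm{d}\mu(x)}{\mu(\B(x,r))}
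\le C\Big(1+\frac{\delta(y)}r\Big)^{-4}.
\end{equation}
Therefore $\int_E\sum_r\omega(r)^2\dd\mu
\le C\int\sum_r(\delta/r)^2(1+\delta/r)^{-4}\dd\mu\le C$.

Let $\pi(y)$ be a Borel choice of a nearest point of $E$. If $x\in E$ and $y=x+rz$,
then $|\pi(y)-x|\le2r|z|$, and Lemma \ref{scaling} gives
$|g_r(y)|\le|g_r(\pi(y))|+C\br z^2\delta(y)/r$. The second term contributes at most
$C\omega(r)^2$ to $\gamma(r)^2$. By \eqref{schur}, the contribution of the first
term, summed over $r$ and integrated over $x\in E$, is at most
$C\int S(\pi(y))\dd\mu(y)<\infty$. The remaining terms $|g_r(x)|^2$ sum to $S(x)$.
\end{proof}

\begin{lemma}\label{smooth}
Let $x$ be a $k$-flat point, let $r$ be small, and let $\nu=\mu_{x,r}$. For
$1\le s\le4$, $l\in\{1,2\}$ and $v\in L(\nu)$,
$$
|\nabla_L^l(K_s*\nu)(v)|\le C\br v^P\big(\sigma(r/2)+\beta^*(r)\big).
$$
\end{lemma}

\begin{proof}
We have $K_{1/4}*\nu(y)=\nu(\B_{1/2})\,K*\mu_{x,r/2}(2y)$, and the derivatives of
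this function are $O(\br y^{n+1})$. By \eqref{planes}, the planes at scales $r$ and
$r/2$ make an angle of at most $C\beta(r)$. So the stated bound holds for $s=1/4$
and $l=1$. Convolving $K_{1/4}*\nu$ along $L$ with a suitable multiple of
$K_{s-1/4}$ produces
$$
v\mapsto\int K_s(v-u)e^{-2|h|^2}\dd\nu(z),
$$
whose first and second derivatives therefore satisfy the bound. To obtain
$K_s*\nu(v)$ we replace $e^{-2|h|^2}$ by $e^{-|h|^2/2s}$. These factors differ by
at most $2|h|^2e^{-|h|^2/8}$, so by \eqref{height} the derivatives change by at
most $C\br v^{n+4}\beta^*(r)^2$.
\end{proof}

\begin{lemma}\label{stable}
If $\nu$ is $\Lambda$-tempered, then the drift of any scaling of $\nu$ satisfies
$|g(0)|\le C(\beta^*(\nu)+\sigma(\nu))$.
\end{lemma}

\begin{proof}
Let $a>\beta^*(\nu)+\sigma(\nu)$ and $q=K*\nu$. Since $q(0)$ is comparable to $1$,
we may assume that $q(0)=1$. Put $\Psi(z)=\br z^{P+1}(a+|h|)$. By the definition of
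$\sigma$ and \eqref{height},
$$
|q-1|\le C_1\Psi,\qquad|\nabla q(0)|\le Ca,\qquad
\|\Psi\|_{L^2(\B(z,1),\nu)}\le Ca\br z^C .
$$
The part of $\B(z,1)$ within distance $1$ of $L$ has $\nu$-mass at most $Cq(u)$,
and the rest is controlled by \eqref{height}. Together with \eqref{basic}, this
gives
$$
\nu(\B(z,1))+m(\B(z,1))+d(z)\le C(1+a\br z^{P+1}).
$$
Let $\Omega$ be the bounded set $\{C_1\Psi\le1/2\}$. For $z\in\Omega$ and all $y$,
we obtain
\begin{equation}\label{omega}
\nu(\B(y,1))+m(\B(y,1))+d(y)\le C\br{y-z}^{P+1}.
\end{equation}
Also $\frac14\le q(z)^2\le d(z)\int K(z-y)d(y)\dd\nu(y)\le Cd(z)$. Hence $d$ is
comparable to $1$ on $\Omega$.

Let $m_1=m|_\Omega$, and let $m_2,\nu_2$ be the restrictions of $m,\nu$ to the
complement. The equation $\nu=d\cdot m$ shows that $\phi=d-1$ satisfies
\begin{equation}\label{linear}
\phi+K*(\phi m_1)=G,\qquad\text{where}\quad G=q-1-K*\nu_2+K*m_2 .
\end{equation}
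Off $\Omega$ we have $1\le2C_1\Psi$, so $(\nu_2+m_2)(\B(z,1))\le Ca\br z^C$ by the
Cauchy-Schwarz inequality and \eqref{basic}. Let $w(z)=e^{-\lambda|z|}$ with
$0<\lambda\le1$. It follows that $|\nabla G(0)|\le Ca$ and
$\|wG\|\le C_\lambda a$, where norms are taken in $L^2(m_1)$. Multiply
\eqref{linear} by $w^2\phi$, integrate against $m_1$, and symmetrize:
$$
\|w\phi\|^2+\iint K(y-z)\Big[w(y)w(z)+\tfrac12(w(y)-w(z))^2\Big]\phi(y)\phi(z)
\dd m_1\dd m_1\le\|wG\|\,\|w\phi\| .
$$
The first term in the bracket gives a nonnegative contribution, because $K$ is
positive definite. By \eqref{omega}, the second contributes at most
$C\lambda^2\|w\phi\|^2$ in absolute value. Fixing $\lambda$ small gives
$\|w\phi\|\le Ca$. Differentiating \eqref{linear} at the origin now gives
$|\nabla d(0)|\le Ca$, and $d(0)\ge c$ by Lemma \ref{scaling}.
\end{proof}

\subsection{Intermediate results}

Propositions \ref{flat}, \ref{regular} and \ref{density} lead from the convergence
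of $S$ to the existence of a density. Proposition \ref{converse} is used for the
opposite implication.

\begin{proposition}\label{flat}
Almost every $x$ at which $g_r(x)\to0$ along dyadic $r$ is flat.
\end{proposition}

\begin{proof}
Otherwise there is a compact set $E\subset X$ of positive measure which contains no
flat point, and on which $g_r\to0$ uniformly. Call $\nu$ a \emph{blow-up} if it is
the weak limit of measures $\mu_{x_i,r_i}$ that are tempered with a common
constant, where $x_i\in E$, the $r_i\to0$ are dyadic, and
\begin{equation}\label{full}
\frac{\mu(\B(x_i,Rr_i)\setminus E)}{\mu(\B(x_i,r_i))}\to0\qquad\text{for every }R .
\end{equation}

\emph{Step 1: Blow-ups exist and have no drift.} Almost every $x\in E$ is a density
point of $E$ at which $\mu(\B(x,r))/r^{n+1}\to\infty$. There are then arbitrarily
small dyadic $r$ at which this ratio is at least as large as at every larger dyadic
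scale. Call these \emph{record scales}. At a record scale $\mu_{x,r}$ is
$2^{n+1}$-tempered, so blow-ups exist.

Let $\nu$ be a blow-up. By \eqref{full}, every point of $\{0\}\cup\supp\nu$ is a
limit of points of $(E-x_i)/r_i$. Applying Lemma \ref{scaling} to $\mu_{x_i,Rr_i}$,
we see that for each dyadic $R\ge1$ the measure $\nu_{0,R}$ has a scaling whose
drift vanishes on its support and at $0$. In particular, $0$ is the mean of a
probability measure on $\supp\nu$. So every affine plane that contains $\supp\nu$
is linear.

\emph{Step 2: Blow-ups of least dimension are flat.} Let $k$ be the least integer
such that some blow-up is supported in a $k$-plane. We claim that every blow-up
$\nu$ supported in a $k$-plane $V$ is $k$-flat. Let $m$ be the scaling from Step 1.
If $d$ is constant on $V$, then $m$ and $\nu$ are flat, because Gaussian
convolution is injective on tempered distributions.

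Otherwise some derivative of $d$ along $V$ is a nonzero analytic function $\psi$ on
$V$ which vanishes on $\supp\nu$. Its zero set is covered by the countably many
smooth hypersurfaces
$\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$ of $V$. Choose a
$\nu$-density point $y$ of one of them such that
$\nu(\B(y,\varrho))/\varrho^{n+1}\to\infty$ as $\varrho\to0$. Let $\varrho_l\to0$
be record scales for $\nu$ at $y$, and put $M_l=\nu(\B(y,\varrho_l))$. A
subsequence of $M_l^{-1}\nu(y+2\varrho_l\,\cdot)$ converges to a nonzero measure
supported in the tangent $(k-1)$-plane of the hypersurface.

Choose $y_i\in E$ with $z_i=(y_i-x_i)/r_i\to y$. For large $l$, and for $i$ large
depending on $l$,
$$
\mu_{x_i,r_i}(\B(z_i,2\varrho_l))\ge M_l/2,\qquad
\mu_{x_i,r_i}(\B(z_i,2R\varrho_l))\le CR^{n+1}M_l\quad(R=1,2,4,\ldots),
$$
with $C$ independent of $l$. For $R\le1/\varrho_l$ the upper bound follows from
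weak convergence and the record property. For $R>1/\varrho_l$ it follows from the
temperedness of $\mu_{x_i,r_i}$ and from $M_l\ge\varrho_l^{n+1}$. So if $i=i(l)$
grows fast enough, the measures $\mu_{y_i,2\varrho_lr_i}$ are tempered with a
common constant, satisfy \eqref{full}, and have a subsequential limit supported in
a $(k-1)$-plane. This contradicts the choice of $k$.

\emph{Step 3: A Liouville theorem.} Let $\eta_1=\eta(2^{n+1})$. Suppose that a
blow-up $\nu$ satisfies $F_k(\nu_{0,R})\le\eta_1$ for all dyadic $R\ge2$. By
\eqref{doubling} these measures are $2^{n+1}$-tempered, and by Step 1 they have
$\gamma=0$. Since $\sum_j2^{-j/2}<4$, Lemma \ref{excess} and \eqref{planes} give
$$
\sup_{R\ge2}\beta(\nu_{0,R})\le\tfrac12\sup_{R\ge2}\beta(\nu_{0,R}).
$$
So these numbers vanish, and $\beta^*(\nu_{0,2})=0$ by \eqref{planes}. Thus $\nu$
is supported in a $k$-plane, and by Step 2 it is $k$-flat.

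\emph{Step 4: Flatness persists.} Take a $k$-flat blow-up $\lim\mu_{x_i,r_i}$. Its
support contains $0$. By \eqref{full} and the maximal inequality, applied to the
indicator of $\B(x_i,2r_i)\setminus E$, we may move each $x_i$ by $o(r_i)$ so that
it is a density point of $E$ and
\begin{equation}\label{maximal}
\sup_{0<s\le r_i}\frac{\mu(\B(x_i,s)\setminus E)}{\mu(\B(x_i,s))}\to0 .
\end{equation}
We claim that for large $i$ we have $F_k(\mu_{x_i,s})\le\eta_1$ for all dyadic
$s\le r_i$. If not, then along a subsequence let $s_i\le r_i$ be the largest dyadic
scale at which this fails. Since the limit is flat, $s_i/r_i\to0$. The measures
$\mu_{x_i,s_i}$ are tempered with a common constant: use \eqref{doubling} between
$s_i$ and $r_i$, and the temperedness of $\mu_{x_i,r_i}$ above $r_i$. They satisfy
\eqref{full} by \eqref{maximal}. A subsequential limit is a blow-up $\nu$ with
$F_k(\nu)\ge\eta_1$ and $F_k(\nu_{0,R})\le\eta_1$ for all dyadic $R\ge2$. This
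contradicts Step 3.

Fix one large $i$. The measures $\mu_{x_i,s}$ are then tempered with a common
constant. Since $x_i$ is a density point of $E$, each of their limits along dyadic
$s\to0$ is a blow-up, and it is $k$-flat by Step 3. So $x_i\in E$ is flat, which is
a contradiction.
\end{proof}

\begin{proposition}\label{regular}
Almost every $x$ with $S(x)<\infty$ is regular.
\end{proposition}

\begin{proof}
By Proposition \ref{flat}, we may assume that $x$ lies in a uniform set $E$ on
which $S$ is bounded, and that both sums in Lemma \ref{marc} are finite.

\emph{Step 1: The distance from the plane.} Choose a dyadic $r_0$ such that Lemma
\ref{excess} applies to $\mu_{x,r}$ for $r\le r_0$. By \eqref{planes},
\begin{equation}\label{young}
\beta^*(r)\le C_0\sum_{j\ge0,\ 2^jr\le r_0}2^{-j/2}\beta(2^jr)+(r/r_0)^{1/2}.
\end{equation}
Take $\ell^2$ norms over a finite range $r_1\le r\le r_0$. Young's inequality gives
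$\|\beta^*\|\le4C_0\|\beta\|+2$, and Lemma \ref{excess} then gives
$\|\beta^*\|\le\frac12\|\beta^*\|+C\|\gamma\|+2$. Letting $r_1\to0$ shows that
$\sum_r\beta^*(r)^2<\infty$. Hence
$$
a=a(r)=\beta^*(r)+\gamma(r)+\omega(r)
$$
is square summable. It remains to estimate $\sigma$, and we may assume $k\ge1$.

\emph{Step 2: The plane has no holes.} Fix $\zeta\in(0,1/4)$, let $r$ be small
depending on $\zeta$, and let $\nu=\mu_{x,r}$. The function
$\Phi(z)=|h|+|g(z)|+\dist(z,\tilde E)$ satisfies
$\int_{\B_R}\Phi^2\dd\nu\le CR^{n+8}a^2$ for $R\ge1$. For a large constant
$C_\zeta$, put $a_v=C_\zeta\br v^{n+5}a$, and call $v\in L$ \emph{near} if
$a_v\le\zeta/7$. We claim that
\begin{equation}\label{holes}
\text{if $v$ is near, then $\Phi(z)\le a_v$ for some }z\in\B(v,\zeta).
\end{equation}

Suppose first that $|v-z'|\le1$ for some $z'\in\tilde E$. Since $E$ is uniform,
and by \eqref{lower}, there is an affine $k$-plane $V\ni z'$ such that every ball
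of radius $\zeta/7$ centered on $V\cap\B(z',1)$ has $\nu$-mass at least
$c_\zeta\br v^{-n-1}$. If $C_\zeta$ is large enough, Chebyshev's inequality shows
that each of these balls contains a point where $\Phi\le a_v$. In particular
$V\cap\B(z',1)$ lies within $2\zeta/7$ of $L$. The planes have the same dimension,
so the projections onto their directions differ by at most $4\zeta/7$, and $v$ lies
within $6\zeta/7$ of $V\cap\B(z',1)$. This proves \eqref{holes} for such $v$, and
it also shows that $\dist(v,\tilde E)\le2\zeta$.

Consequently the continuous function $\dist(\cdot,\tilde E)$ takes no value in
$(2\zeta,1]$ on the set of near points. If this set is nonempty, it is connected
and contains $0\in\tilde E$. So every near point is within $2\zeta$ of $\tilde E$,
and \eqref{holes} follows.

\emph{Step 3: Comparison of $d^2$ with $q=K*\nu$.} Let
$\tau=\sup_{v\in L}\br v^{-P}|\nabla_L(d^2)(v)|$, which is finite by Lemma
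\ref{scaling}. Let $v\in L$ be within distance $1$ of some $z'\in\tilde E$, and put
$M=\nu(\B(z',1))\le C\br v^{n+1}$. Applying Lemma \ref{scaling} to the tempered
measure $M^{-1}\nu(z'+\cdot)$ gives
$$
d(v)\ge cM^{1/2},\qquad m(\B(z,1))+|\nabla d(z)|\le CM^{1/2}\br{z-v}^{n+1}.
$$
Hence, for $z=u+h$,
\begin{align*}
|d(z)-d(v)|&\le|d(z)-d(u)|+\frac{|d(u)^2-d(v)^2|}{d(v)}\\
&\le C\br{z-v}^{P+1}\big(M^{1/2}|h|+M^{-1/2}\br v^P\tau\big).
\end{align*}
Differentiate the identity
$q(y)-d(v)d(y)=\int K(y-z)(d(z)-d(v))\dd m(z)$ at $y=v$. Using \eqref{basic} and
\eqref{height} for the term that contains $h$, we obtain
$$
|\nabla_L^lq(v)-d(v)\nabla_L^ld(v)|\le C\br v^P(\tau+a),\qquad l=1,2 .
$$
Now $\nabla_L^2(d^2)=2d\,\nabla_L^2d+2\nabla_Ld\otimes\nabla_Ld$, and
$|\nabla d(v)|\le Cd(v)$. With Lemma \ref{smooth}, this gives
\begin{equation}\label{local}
|\nabla_Lq(v)|\le C\br v^P(\tau+a),\qquad
|\nabla_L^2(d^2)(v)|\le C\br v^P(\sigma(r/2)+\tau+a),
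\end{equation}
with $C$ independent of $\zeta$.

\emph{Step 4: Absorption.} Let $v$ be near, and take $z=u+h$ from \eqref{holes}. We
have $\nabla(d^2)=2d^2g$, and $d^2$ and its first two derivatives are
$O(\br v^{2n+2})$ on $\B(v,1)$. Since $|g(z)|+|h|\le a_v$ and $P=(2n+2)+(n+5)$, it
follows that $|\nabla(d^2)(u)|\le C'_\zeta\br v^Pa$. The segment from $u$ to $v$
has length at most $\zeta$ and stays within $3\zeta$ of $\tilde E$. So
\eqref{local} gives
$$
\br v^{-P}|\nabla_L(d^2)(v)|\le C\zeta(\sigma(r/2)+\tau)+C'_\zeta a .
$$
If $v$ is not near, then
$|\nabla(d^2)(v)|+|\nabla q(v)|\le C\br v^{2n+2}\le C'_\zeta\br v^Pa$. Therefore
$$
\tau\le C\zeta(\sigma(r/2)+\tau)+C'_\zeta a,\qquad\sigma(r)\le C\tau+C'_\zeta a .
$$
Fixing $\zeta$ small, we obtain $\sigma(r)\le\frac12\sigma(r/2)+Ca(r)$ for all
small $r$. Since $\sigma$ is bounded, iteration gives
$\sigma(r)\le C\sum_{j\ge0}2^{-j}a(2^{-j}r)$, which is square summable.
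\end{proof}

\begin{proposition}\label{density}
At almost every regular $k$-flat point $x$, the ratio $\mu(\B(x,r))/r^k$ has a
positive finite limit as $r\to0$.
\end{proposition}

\begin{proof}
It suffices to treat a uniform set $E$ of regular points with $\mu(E)>0$.

\emph{Step 1: A semimartingale.} Let $\chi$ be smooth and nonincreasing on
$[0,\infty)$, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[4,\infty)$. Put
$$
\chi_t(z)=\chi\Big(\frac{\delta(z)^2}t\Big),\qquad
f(t,y)=\log\Big(t^{-n/2}\int K_t(y-z)\chi_t(z)\dd\mu(z)\Big).
$$
Let $\xi$, $U$ and $W$ be independent, where $\xi$ has law $\mu$,
$\mathbb{P}(U\ge s)=\chi(s)$, and $W$ is a standard Brownian motion in $\R^n$. Let
$Y_t=\xi+W_t$, and let time run backward from $t=1$ to $t=0$. Say that $\xi$ is
alive at time $t$ if $\delta(\xi)^2\le Ut$. Let $\mathcal{F}_t$ record $Y_s$, and
whether $\xi$ is alive at time $s$, for $t\le s\le1$. On the event that $\xi$ is
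alive at time $t$, its conditional law given $\mathcal{F}_t$ is proportional to
$K_t(Y_t-z)\chi_t(z)\dd\mu(z)$. On this event, therefore,
$$
\mathbb{E}\big[(\xi-Y_t)/t\,\big|\,\mathcal{F}_t\big]=\nabla f(t,Y_t).
$$
Given $(\xi,U,Y_1)$, the backward process is a Brownian bridge, that is, a Brownian
motion with drift $(\xi-Y_t)/t$. Replacing this drift by its conditional
expectation leaves a continuous martingale for $(\mathcal{F}_t)$, which is a
Brownian motion by L\'evy's theorem. If $\xi\in E$, then $\xi$ is alive at all
times. By It\^o's formula, for smooth $\Theta$ we have on the event $\xi\in E$ that
\begin{equation}\label{ito}
\Theta(t,Y_t)=\Theta(1,Y_1)+\int_t^1\mathcal{L}\Theta(s,Y_s)\dd s+Z_t,\qquad
\mathcal{L}=-\partial_t+\tfrac12\Delta+\nabla f\cdot\nabla .
\end{equation}
Here $\Delta=\sum_i\partial_i^2$, and $Z$ is a continuous local martingale in
backward time with quadratic variation $\int_t^1|\nabla\Theta(s,Y_s)|^2\dd s$. We
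take
$$
\Theta=f+\frac t2|\nabla f|^2+\frac{n-k}2\log t,
$$
an expression which would be constant if $\chi_t\mu$ were a fixed $k$-flat measure.

Let $\kappa=K_t*(\partial_t\chi_t\,\mu)/K_t*(\chi_t\mu)$ and $A=I+t\nabla^2f$. The
heat equation gives $\partial_tf=\frac12(\Delta f+|\nabla f|^2)+\kappa$. Hence
$\mathcal{L}f=\frac12|\nabla f|^2-\kappa$ and $\mathcal{L}\nabla f=-\nabla\kappa$.
With the Hilbert-Schmidt norm on matrices, we find
\begin{equation}\label{bochner}
\nabla\Theta=A\nabla f,\qquad
\mathcal{L}\Theta=\frac{|I-A|^2-(n-k)}{2t}-\kappa-t\nabla f\cdot\nabla\kappa .
\end{equation}

\emph{Step 2: The estimates are quadratic.} Let $x\in E$, let $r$ be small and
dyadic, and put $a=a(r)=\beta^*(r)+\sigma(r/2)+\omega(r)$, which is bounded. We
claim that for $r^2\le t\le4r^2$ and all $y\in\R^n$,
\begin{equation}\label{quadratic}
t\big(|\mathcal{L}\Theta|+|\nabla\Theta|^2\big)(t,x+ry)\le Ce^{C|y|}a^2 .
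\end{equation}
The left side is unchanged by rescaling. So we replace $(\mu,E,x,r)$ by
$(\nu,\tilde E,0,1)$, where $\nu=\mu_{x,r}$, and take $1\le t\le4$. In this step,
$O(\cdot)$ hides a factor $Ce^{C|y|}$.

Let $\tilde q=K_t*(\chi_t\nu)$. Note that $\chi_t=1$ where $\delta\le1$, and that
$\chi_t$ and $\partial_t\chi_t$ vanish where $\delta>4$. We have
\begin{equation}\label{posterior}
\frac{K_t(y-z)}{\tilde q(y)}\le Ce^{C|y|-|z|}\qquad\text{whenever }\delta(z)\le4 .
\end{equation}
Indeed, if $|z|\le4|y|$, apply \eqref{lower} at a point of $\tilde E$ nearest to
$z$ to get $\tilde q(y)\ge c\br z^{-n-1}e^{-(|y-z|+5)^2/2t}$. If $|z|>4|y|$, use
$\tilde q(y)\ge e^{-(|y|+1)^2/2t}$ and $|y-z|\ge3|z|/4$.

The probability measure $K_t(y-z)\chi_t(z)\dd\nu(z)/\tilde q(y)$ has mean
$y+t\nabla f$ and covariance $tA$. By \eqref{posterior} each of its moments is
$O(1)$, and by \eqref{height} the mean of $|h|^2$ is $O(a^2)$. So $\nabla f$ and
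$A$ are $O(1)$, and the blocks of $A$ relative to $L\oplus L^\perp$ satisfy
$$
A_{hh}=O(a^2),\qquad A_{uh}=O(a).
$$
Since $|\partial_t\chi_t|\le C\delta^2$, the bound \eqref{posterior} also shows
that $\kappa$ and $\nabla\kappa$ are $O(a^2)$.

Next we show that $\nabla_Lf$ and $\nabla_L^2f$ are $O(a)$. Suppose first that
$y\in L$. By Lemma \ref{smooth} and the inequality $1-\chi_t\le\delta^2$, we have
$|\nabla_L^l\tilde q(y)|\le C\br y^Pa$ for $l=1,2$. Also $\tilde q(0)\ge c$. If
$\tilde q(y)\ge c/2$, the assertion follows. If not, then $\br y^{P+1}a\ge c'$, and
the bound $O(1)$ already suffices. For general $y$, integrate along the segment
from its projection on $L$. The derivatives of $\nabla_Lf$ and $\nabla_L^2f$ normal
to $L$ are, up to powers of $t$, central moments of order two and three with one
factor from $h$. They are $O(a)$ by the Cauchy-Schwarz inequality.

Thus $I-A_{uu}=O(a)$ and $A\nabla f=O(a)$. Moreover,
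$$
|I-A|^2-(n-k)=|I-A_{uu}|^2+2|A_{uh}|^2+|A_{hh}|^2-2\operatorname{tr}A_{hh}=O(a^2).
$$
In view of \eqref{bochner}, this proves \eqref{quadratic}.

\emph{Step 3: Convergence.} By Lemma \ref{marc}, $\sum_ra(r)^2<\infty$ for almost
every $x\in E$. For such $x$ and small $t_0$, \eqref{quadratic} gives
$$
\mathbb{E}\int_0^{t_0}\big(|\mathcal{L}\Theta|+|\nabla\Theta|^2\big)(t,x+W_t)\dd t
\le C\sum_ra(r)^2<\infty .
$$
A continuous local martingale converges almost surely on the event that its total
quadratic variation is finite \cite[Chapter IV]{RY}. By \eqref{ito},
$\Theta(t,Y_t)$ therefore has a finite limit almost surely on $\xi\in E$. By
Fubini's theorem, for almost every $x\in E$ the same holds for $\Theta(t,x+W_t)$.
By \eqref{quadratic}, $\Theta(t,x+W_t)-\Theta(t,x)\to0$ in probability. So the
deterministic function $\Theta(t,x)$ has a finite limit as $t\to0$.

Finally, the measures $\mu_{x,\sqrt t}$ are tempered and approach the $k$-flat
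measures, and the cutoff is negligible because $\omega(r)\to0$. Hence
$t|\nabla f(t,x)|^2\to0$ and
$$
\Theta(t,x)=\log\frac{\mu(\B(x,\sqrt t))}{t^{k/2}}+c_k+o(1),
$$
where $c_k$ depends only on $k$. This completes the proof.
\end{proof}

For the converse we use a theorem of Tolsa. For $0<k<n$, let
\begin{align*}
\hat\beta_\mu(x,r)^2&=\inf_V\frac1{r^{k+2}}\int_{\B(x,r)}\dist(y,V)^2\dd\mu(y),\\
\alpha_\mu(x,r)&=\inf_{V,\ c\ge0}\ \sup_\phi\frac1{r^{k+1}}
\Big|\int\phi\dd\mu-c\int_V\phi\dd\Hm^k\Big|,
\end{align*}
where $V$ runs over affine $k$-planes, and $\phi$ over $1$-Lipschitz functions
supported in $\B(x,r)$. It is proved in \cite{Tolsa} that if $\mu$ is a finite
rectifiable measure, all of whose pieces have dimension $k$, then
$\int_0^1(\alpha_\mu^2+\hat\beta_\mu^2)(x,r)\dd r/r<\infty$ for $\mu$-almost every
$x$. Each coefficient at scale $r$ is at most a constant times its value at any
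scale in $[r,2r]$, so the dyadic sums are finite too.

\begin{proposition}\label{converse}
Suppose that $X$ lies in a hyperplane. Then almost every point of $\Xr$ is regular.
\end{proposition}

\begin{proof}
An atom $x$ is $0$-flat, with $\sigma=0$ and
$\sum_r\beta(r)^2\le C\int\sum_{r\ge|y-x|}|y-x|^2r^{-2}\dd\mu(y)<\infty$. So it is
regular by \eqref{young}, which holds at any flat point. By the differentiation
theorem, almost all of the rest of $\Xr$ is covered by countably many uniform sets
$E$ with the following properties: $E$ lies in a $C^1$ manifold of dimension
$0<k<n$, the measure $\mu|_E$ is absolutely continuous with respect to $\Hm^k$, and
$\mu(\B(x,r))/r^k$ has a positive finite limit on $E$.

Fix such a set. Divide its complement into Whitney cubes $Q$ with
$\operatorname{diam}Q\le\dist(Q,E)$. Define $\tilde\mu$ by keeping $\mu|_E$ and
spreading the mass $\mu(Q)$ uniformly over a $k$-dimensional disc in $Q$. Tolsa's
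theorem applies to $\tilde\mu$. A cube that meets $\B(x,r)$, with $x\in E$, lies in
$\B(x,2r)$, and the mass at a point $y$ is moved by at most $\delta(y)$. Hence
$$
(\alpha_\mu+\hat\beta_\mu)(x,r)\le
C(\alpha_{\tilde\mu}+\hat\beta_{\tilde\mu})(x,2r)+C\omega(r).
$$
By Lemma \ref{marc}, $\alpha(r)=\alpha_\mu(x,r)$ and
$\hat\beta(r)=\hat\beta_\mu(x,r)$ are square summable for almost every $x\in E$.
Fix such an $x$ and a small dyadic $r_0$.

Let $V_r$ attain $\hat\beta(r)$, where $r\le r_0$. By flatness,
$\dist(x,V_r)=o(r)$, and the projection onto $V_{r/2}$ of the normalized
restriction of $\mu$ to $\B(x,r/2)$ has covariance at least $cr^2$ along $V_{r/2}$.
Under this projected measure, the root mean square distance to $V_r$ is at most
$Cr\hat\beta(r)$. So $V_{r/2}\cap\B(x,r)$ lies within $Cr\hat\beta(r)$ of $V_r$,
and $\dist(x,V_r)\le\dist(x,V_{r/2})+Cr\hat\beta(r)$. Summing over scales,
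$$
\beta(r)\le C\hat\beta(r)+\frac{\dist(x,V_r)}r
\le C\sum_{j\ge0}2^{-j}\hat\beta(2^{-j}r).
$$
Thus $\beta$ is square summable, and so is $\beta^*$ by \eqref{young}.

To estimate $\sigma$, let $\nu=\mu_{x,r}$, let $v\in L$, and let $e\in L$ be a unit
vector. Use a smooth dyadic partition of unity to write
$K(\cdot-v)=\sum_{j\ge0}\phi_j$, where $\phi_j$ is supported in $\B_{2^j}$ and
$\|\phi_j\|_{C^2}\le C2^{-jP}\br v^P$. Then
$\partial_e(K*\nu)(v)=-\sum_j\int\partial_e\phi_j\dd\nu$.

For $2^jr\le r_0$, let $c_j\Hm^k|_{W_j}$ be the rescaled minimizer for
$\alpha(2^jr)$. Since $\alpha(2^jr)$ is small, $c_j$ is comparable to $1$ and $W_j$
meets $\B_{2^{j-1}}$. Testing with $\dist(z,L_j)(1-2^{-j}|z|)_+$, where
$L_j=L(\mu_{x,2^jr})$, shows that the angle between $W_j$ and $L_j$ is at most
$C(\alpha+\beta)(2^jr)$. The angle between $L_j$ and $L$ is controlled by
\eqref{planes}. A derivative of $\phi_j$ parallel to $W_j$ has integral zero over
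$W_j$. Therefore
$$
\Big|\int\partial_e\phi_j\dd\nu\Big|\le C2^{j(k+1)}\|\phi_j\|_{C^2}
\Big(\alpha(2^jr)+\sum_{i=0}^j\beta(2^ir)\Big).
$$
For $2^jr>r_0$ we use the trivial bound $C2^{j(n+1)}\|\phi_j\|_{C^2}$. Summing over
$j$ gives
$$
\sigma(r)\le C\sum_{j\ge0,\ 2^jr\le r_0}2^{-j}(\alpha+\beta)(2^jr)+Cr,
$$
which is square summable.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
By Propositions \ref{regular} and \ref{density}, the set $\{S<\infty\}$ is covered,
up to a null set, by the sets $X_k$ on which $\mu(\B(x,r))/r^k$ has a positive
finite limit, for $k=0,\ldots,n$. The measure $\mu|_{X_k}$ has the same limit at
almost every point of $X_k$. Preiss' theorem \cite{Preiss} states that a Radon
measure whose $k$-density exists and is positive and finite almost everywhere is
rectifiable of dimension $k$. (Since the tangent measures are already known to be
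flat, the earlier Marstrand-Mattila criterion \cite[Chapter 16]{Mattila} suffices.
The cases $k=0$ and $k=n$ are elementary.) Hence $\{S<\infty\}\subset\Xr$ up to a
null set.

For the reverse inclusion, regard $\R^n$ as a hyperplane in $\R^{n+1}$. This
changes neither $S$ nor $\Xr$. By Proposition \ref{converse}, almost every
$x\in\Xr$ is regular, and Lemma \ref{stable} gives
$$
S(x)\le C\sum_r\big(\beta^*(r)^2+\sigma(r)^2\big)<\infty .
$$

One direction of the second assertion is Proposition \ref{flat}. For the other, let
$x$ be flat. The measures $\mu_{x,r}$ are tempered with a common constant, and
their limits are flat. The weights make large $R$ and $|v|$ uniformly negligible in
the suprema defining $\beta^*(r)$ and $\sigma(r)$. So both tend to zero, and
$g_r(x)\to0$ by Lemma \ref{stable}.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}
\begin{proof}[Proof of Corollary \ref{cor1}]
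We have $\sum_j\varepsilon_j\Gamma(\varepsilon_j)^2=\int S\dd\mu$, so only the
universal bound needs proof. By dilation we may take $\varepsilon=1$. Let
$m=\mu/d_1$, and split $\R^n$ into cubes of diameter $1$. By Jensen's inequality
and \eqref{basic},
$$
\Gamma(1)^2\le\iint|x-y|^2K(x-y)\dd m\dd m
\le C\sum_{Q,Q'}e^{-\dist(Q,Q')^2/4}\mu(Q)^{1/2}\mu(Q')^{1/2}.
$$
The last sum is at most $C\sum_Q\mu(Q)=C$, where $C$ depends only on $n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor2}}
\begin{proof}[Proof of Corollary \ref{cor2}]
By Theorem \ref{thm1}, we may assume that the measures $r^{-k}\mu(x+r\,\cdot)$
converge to $\nu=\rho(x)\Hm^k|_{T_x}$. For $r\le1$ they are tempered with a common
constant, and they have scalings with $d(z)=r^{-k/2}d_{r^2}(x+rz)$. Let $m$ be any
subsequential limit of these scalings. Since $\beta^*(\nu)=\sigma(\nu)=0$, Lemma
\ref{stable}, applied to the translates of $m$ along $T_x$, shows that its drift
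vanishes on $T_x$. So the limit $d$ is constant on $T_x$, the measure $m$ is flat,
and $d^2=(2\pi)^{k/2}\rho(x)$ on $T_x$. This gives the second limit.

The formula for $\nabla B_\varepsilon f$ follows by differentiating under the
integral. With $\varepsilon=r^2$, it says that $\nabla B_\varepsilon f(x)$ is the
covariance of $z$ and $(f(x+rz)-f(x))/r$, where $x+rz$ has law
$b_\varepsilon(x,\cdot)\mu$. By the above, the law of $z$ converges to the standard
Gaussian on $T_x$, with uniform Gaussian tails. So the covariance tends to
$\Pi_x\nabla f(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}
\begin{proof}[Proof of Theorem \ref{thm2}]
Repeat Section \ref{proof1} with $m=\nu$, $d=q=K*\nu$ and $g=\nabla\log q$. We list
the places where the equation $\nu=d\cdot m$ was used.

In \eqref{basic} the constant $3$ becomes $\nu(Q)^{1/2}$, which grows polynomially
for tempered $\nu$. The rest of Lemma \ref{scaling} holds with the same proof.
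Lemma \ref{excess} needs only the polynomial growth of $|\phi_i|m_i$ and the
flatness of the limit $m$, which is now automatic. Lemmas \ref{marc} and
\ref{smooth} and Proposition \ref{flat} are unchanged. Lemma \ref{stable} reduces
to the estimate $|\nabla q(0)|\le Ca$ at the start of its proof.

In Proposition \ref{regular}, Step 3 is omitted. Step 4 is applied to $q$ in place
of $d^2$, using $\nabla q=qg$, with Lemma \ref{smooth} in place of \eqref{local}.
This gives $\sigma(r)\le C\zeta\sigma(r/2)+C'_\zeta a$ directly. Propositions
\ref{density} and \ref{converse} do not involve the normalization, and the theorem
follows as before.
\end{proof}

\section{Proof of Proposition \ref{sample}}\label{proof3}
\begin{proof}[Proof of Proposition \ref{sample}]
The matrix $\mathbf{B}_j$ represents the operator $B_{\varepsilon_j}$ of the
empirical measure. Almost surely, the empirical measures are supported in $X$ and
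converge weakly to $\mu$. Fix $j$, and magnify by $2^j$ about a point of $X$. By
Lemma \ref{scaling} and the uniqueness of $d_{\varepsilon_j}$, the empirical drifts
converge to $g_{2^{-j}}$ uniformly on $X$. The limit in $N$ is therefore
$\int e^{-S_J/T}\dd\mu$, where $S_J$ is the $J$-th partial sum of $S$. By dominated
convergence, the remaining two limits give $\mu(\{S<\infty\})$. This equals
$\mu(\Xr)$ by Theorem \ref{thm1}.
\end{proof}

\end{document}
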